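# A Nearly Optimal Deterministic Algorithm for Online Steiner Forest Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online Steiner forest leasing, pairs of terminals must be connected on arrival by edges held under one of $K$ types of permit. A lease costs the length of the edge times the price of the permit. We give a deterministic algorithm with competitive ratio $(K+\log N)\,2^{O(\sqrt{\log K})}$ on every undirected graph, where $N$ is the number of distinct terminals. Since $\Omega(K+\log N)$ is a lower bound, the deterministic ratio is $(K+\log N)^{1+o(1)}$. On graphs excluding a fixed minor we obtain $O(K+\log K\log N)$.

## 1 Introduction

Meyerson [12] introduced the parking permit problem to study purchases which expire whether or not they are used. With $K$ types of permit, its competitive ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Coester and Turoczy [8] recently showed that the deterministic ratio is exactly $K$. The problem was meant as a building block for network design and facility location with expiring purchases, and leasing versions of many such problems have since been studied [2, 4, 13].

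The first of these was Steiner forest. Without expiration, its online ratio for $N$ terminals is $\Theta(\log N)$ [6, 10]. With expiration, the conference version of [12] gives a randomized $O(\log K\log n)$-competitive algorithm on $n$-vertex graphs. It embeds the graph in a random tree [9] and solves a parking permit problem on each tree edge. Deterministic algorithms have been harder to find. Umboh [14] obtained a logarithmic ratio for rent-or-buy, which corresponds to two types of permit. Bienkowski, Kraska and Schmidt [7] obtained $O(K\log N)$ when all terminals are connected to one root. This is the best published deterministic bound we know of, and it does not cover arbitrary pairs.

Both bounds for general $K$ have the same shape. There are logarithmically many distance scales, and the full parking permit ratio is paid at each of them. The known lower bound for deterministic algorithms is only the sum $\Omega(K+\log N)$. Does not knowing *when* a connection will be needed really multiply the cost of not knowing *where*?

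We show that for deterministic algorithms the two costs nearly add. Our algorithm handles arbitrary pairs in any undirected graph and has ratio
$$(K+\log N)\,2^{O(\sqrt{\log K})}.$$
It runs in polynomial time, and its ratio does not depend on the number of vertices, the edge lengths, the prices or the durations. When $K$ is about $\log N$, the ratio is $\log^{1+o(1)}N$, whereas the product bound is $\log^2 N$ even with a root. For graphs excluding a fixed minor we obtain $O(K+\log K\log N)$. On these graphs, giving up randomization costs only an additive $O(K)$ over the bound of [12].

The starting point is that the deterministic lower bound of $K$ needs an indivisible resource. On a path made of many short edges, we can realize a fractional permit by leasing the corresponding fraction of the path. The multiplicative update of [12], which comes from online set cover [3], then pays only $O(\log K)$ and uses no randomness. So at distance scale $\sigma$ we permit ourselves only edges of length at most $\sigma/K$. An edge of the optimum is forbidden until the scale reaches $K$ times its length. This costs a geometric sum of order $K$, paid once for the edge rather than once per scale.

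It remains to choose the paths without a random tree. We route between cluster centers, as in work on sparse covers and universal Steiner trees [5, 11]. Fixed clusters would lose factors depending on $n$, so we build the clusters online and let them expire along with the permits. Regions which would need too many clusters turn out to be busy enough to pay for connections outright. This step is the source of the factor $2^{O(\sqrt{\log K})}$.

We do not know how to remove that factor. Because of it, the rooted bound of [7] remains better when $N$ is very small compared with $K$. We also leave open whether randomized algorithms can attain $O(\log K+\log N)$.

## 2 Problem Definition and Equivalence

We are given an undirected graph $G$ with positive edge lengths $\mathrm{len}(e)$ and shortest path distance $d$. There are $K\ge2$ permit types. Leasing edge $e$ with type $k$ costs $C_k\,\mathrm{len}(e)$ and makes it available for $D_k$ consecutive days. Requests arrive one at a time, possibly several on one day. A request is a pair of distinct vertices $s,t$ in the same component of $G$, and they must be joined by available edges before the next request is revealed.

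We write $N$ for the number of distinct vertices appearing in requests; the algorithm does not need to know it. We write $OPT$ for the optimum offline cost. Logarithms are to base two unless written $\ln$.

We use the two simplifications of [12], in the following form.

**Theorem 2.1.** *Scaling and Interval Model: At the loss of a constant factor in the competitive ratio, we may assume the following. Prices satisfy $C_k\ge 2C_{k-1}$. For each $k$, time is partitioned into intervals of type $k$, and each interval of type $k-1$ lies inside one of type $k$. A lease of type $k$ lasts until the end of the current interval of type $k$.*

*Proof.* Discard any type for which another remaining type is at least as long and no more expensive. Scan the rest from longest to shortest, keeping the first type and then each type which costs at most half as much as the last one kept. Every discarded type can be replaced by a kept type at no more than twice the price.

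Round each duration down to a power of two, and partition time into aligned intervals of these lengths. A real lease lasts at least until the end of the interval in which it is bought. A lease of the optimum meets at most three intervals of its type. Thus our solutions remain feasible, and the optimum grows by a factor of at most six. If only one type is left, add a redundant type with the same intervals and twice the price. □

From now on $K$ and $OPT$ refer to this version. For an interval $I$ of type $k$, we write $C(I)=C_k$. At any request there are $K$ *current* intervals, one of each type. The *children* of an interval of type $k>1$ are its subintervals of type $k-1$. The children of an interval of type 1 are its individual requests.

## 3 Leasing a Single Path

Fix a path of total length at most $W$, all of whose edges have length at most $a$. We give an algorithm which is called from time to time and must then make the whole path available. Each call produces a number, its *loss*, which we use for accounting.

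### 3.1 The Online Algorithm

For each interval $I$, we keep an account which is initially empty. We also keep the total length $\ell_I$ of the edges which this algorithm has leased for $I$. A call begins with loss $y=0$. While the path has an edge $e$ which the algorithm has not leased for any current interval, we do the following.

- Increase $y$ continuously. For each current interval $I$, add money to its account at rate $\frac1K+\frac{\ell_I}{W}$ per unit of $y$.
- As soon as some current interval $I$ has at least $C(I)\,\mathrm{len}(e)$ in its account, which may be immediately, lease $e$ for one such $I$ and pay from that account.

**Theorem 3.1.** *The algorithm spends at most twice its total loss. The calls made during any interval $I$ have total loss at most*
$$C(I)\,\bigl(Ka+W\ln(K+1)\bigr).$$

*Proof.* No edge is leased for two current intervals, so the values $\ell_I$ of the current intervals sum to at most $W$. The rates therefore sum to at most 2, which proves the first claim.

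Let $z\,C(I)$ be the total amount ever added to the account of $I$. The account grows only while it is below the price of an edge, so its balance never exceeds $a\,C(I)$. Hence $z\le \ell_I+a\le W+a$. During any call in $I$,
$$C(I)\,\frac{dz}{dy}\ \ge\ \frac1K+\frac{\max(z-a,0)}{W}.$$
The total loss in $I$ is therefore at most
$$C(I)\int_0^{W+a}\frac{dz}{\frac1K+\frac{\max(z-a,0)}{W}}=C(I)\,\bigl(Ka+W\ln(K+1)\bigr).$$
□

We will run many copies of this algorithm, on different paths. The copies ignore one another's leases.

## 4 A Deterministic Approach

We first break each request into demands at different scales, and identify a local condition which implies competitiveness. We then give an algorithm which meets the condition.

### 4.1 Scales and Demands

Fix a parameter $P\ge1$. The main algorithm will use $P=K$.

A *scale* is a number $\sigma=2^i$ with $i$ an integer. Let $G_\sigma$ consist of all the vertices of $G$ and the edges of length at most $\sigma/P$. Let $d_\sigma$ be its shortest path distance, which may be infinite, and put
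$$B_\sigma(x,r)=\{v: d_\sigma(x,v)\le r\sigma\}.$$
Note that $d\le d_{2\sigma}\le d_\sigma$. Let $\sigma_0$ be the largest scale for which $G_{\sigma_0}$ has no edges.

For a request $s,t$, let $\sigma^*$ be the smallest scale with $d_{\sigma^*}(s,t)\le\sigma^*/2$. The request generates the following *demands*, each of which is an ordered pair of vertices together with a scale:

- the demands $(s,s)$ and $(t,t)$ at each scale $\sigma$ with $\sigma_0<\sigma<\sigma^*$;
- the demands $(s,t)$ and $(t,t)$ at scale $\sigma^*$.

Thus a demand $(v,v')$ of scale $\sigma$ satisfies $d_\sigma(v,v')\le\sigma/2$, while its request satisfies $d_{\sigma/2}(s,t)>\sigma/4$.

At each request, our algorithms will give every vertex $v$ a *home* $h_\sigma(v)$ at each scale $\sigma\ge\sigma_0$. The home is a vertex at finite $d_\sigma$-distance from $v$, so $h_{\sigma_0}(v)=v$. To *serve* a demand $(v,v')$ of scale $\sigma$ means to connect $h_{\sigma/2}(v)$ to $h_\sigma(v')$. Serving all the demands of a request connects both $s$ and $t$ to $h_{\sigma^*}(t)$, and so satisfies the request.

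We say that a demand $(v,v')$ of scale $\sigma$ is *near* a vertex $x$ if $d_{\sigma/2}(x,v)\le\sigma/4$. In this case
$$v\in B_{\sigma/2}(x,1)\qquad\text{and}\qquad v'\in B_\sigma(x,1).\tag{1}$$

**Theorem 4.1.** *Suppose every demand is assigned a nonnegative loss. Suppose also that for every vertex $x$, scale $\sigma$ and interval $I$, the demands of scale $\sigma$ which occur in $I$ and are near $x$ have total loss at most $\Lambda\sigma C(I)$. Then the total loss of all demands is*
$$O\bigl(\Lambda\,(P+\log(KN))\bigr)\cdot OPT.$$

*Proof.* Fix an optimum solution. Let $L_I$ be the total length of the edges it leases for $I$, so that $OPT=\sum_I C(I)L_I$.

Consider a demand $(v,v')$ of scale $\sigma$. Take a simple path $v=p_0,p_1,\dots$ to the other terminal of the request, using edges available to the optimum at that time. Let $i$ be the first index such that the edge $p_ip_{i+1}$ is longer than $\sigma/(2P)$, or the subpath $p_0\dots p_{i+1}$ is longer than $\sigma/4$. Such an index exists because $d_{\sigma/2}(s,t)>\sigma/4$. The demand is near each of $p_0,\dots,p_i$. Call it *blocked* if the edge $p_ip_{i+1}$ is longer than $\sigma/(2P)$.

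We charge the loss of a blocked demand to a current lease of that edge. A lease of $e$ for $I$ is charged only at scales $\sigma<2P\,\mathrm{len}(e)$, and only by demands in $I$ which are near an endpoint of $e$. These scales sum to less than $4P\,\mathrm{len}(e)$. The blocked demands therefore have total loss at most $8\Lambda P\cdot OPT$.

Now consider a demand which is not blocked. For each current interval $I$, let $m_I$ be the total length of the edges which the optimum leases for $I$ and which have an endpoint that the demand is near. The values $m_I$ sum to more than $\sigma/4$. The current intervals with $L_I<\sigma/(8K)$ contribute less than $\sigma/8$ to this sum. Consequently
$$\sum_{I\text{ current},\ \sigma\le 8KL_I}\min\Bigl(1,\frac{8m_I}{\sigma}\Bigr)\ \ge\ 1.$$
We charge each interval in this sum the loss of the demand multiplied by the corresponding term.

Fix $I$ and $\sigma$. We bound the total charge to $I$ at scale $\sigma$ in two ways. Applying the hypothesis at both endpoints of every edge leased for $I$ gives the bound
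$$\frac8\sigma\cdot 2L_I\cdot\Lambda\sigma C(I)=16\,\Lambda\, C(I)L_I.$$
Also, every demand $(v,v')$ is near the terminal $v$. Applying the hypothesis at the $N$ terminals gives the bound $N\Lambda\sigma C(I)$.

By the second bound, the scales $\sigma\le L_I/N$ contribute at most $2\Lambda C(I)L_I$ in total. At most $1+\log(8KN)$ other scales satisfy $\sigma\le 8KL_I$, and for these we use the first bound. Summing over $I$ completes the proof. □

### 4.2 The Online Algorithm

In view of Theorems 3.1 and 4.1, we want the demands near any vertex to use only a few different paths during an interval. We set $P=K$ and
$$q=\bigl\lceil\sqrt{\log K}\,\bigr\rceil,\qquad R_j=8^{j+1},\qquad R=R_q,\qquad T=96K^2R.$$
Let $b$ be the least integer with $b^q\ge KT$. Both $R$ and $b$ are $2^{O(\sqrt{\log K})}$.

**Centers.** The algorithm maintains one stack of *centers*. A center $c$ is located at a vertex, with which we identify it. It has a scale $\sigma$, a reach $r$, and an interval which owns it. It *reaches* a vertex $v$ if $d_\sigma(c,v)\le r\sigma$. It *shelters* a vertex $x$ if $d_\sigma(c,x)\le(r-1)\sigma$, in which case it reaches all of $B_\sigma(x,1)$. There are two kinds of center.

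- An *anchor* has a rank $j\in\{0,\dots,q-1\}$ and reach $R_j$. Creating an anchor costs nothing.
- A *hub* has reach $3R$. Creating a hub involves leasing some paths.

The home $h_\sigma(v)$ is the earliest center of scale $\sigma$ on the stack which reaches $v$. If there is no such center, the home is $v$ itself and is not regarded as a hub. *Layer* $\sigma$ consists of the hubs of scales $\sigma/2$ and $\sigma$ on the stack.

**Serving a demand.** Consider a demand $(v,v')$ of scale $\sigma$, with homes $h_{\sigma/2}(v)$ and $h_\sigma(v')$. There are three cases.

- If both homes are hubs, we do nothing.
- If neither home is a hub, we connect them by a link.
- If exactly one home is a hub, let $c$ be the other home. We connect $c$ by a link to the earliest hub in layer $\sigma$ within $d_\sigma$-distance $4R\sigma$ of $c$.

A *link* of scale $\sigma$ between two vertices is a fixed shortest path between them in $G_\sigma$. Each link has its own copy of the algorithm of Section 3, with $W=4R\sigma$ and $a=\sigma/K$. This copy keeps its state throughout the input. To use a link we call its copy, and the loss of the call is the loss of the demand. In the first case the loss is zero.

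We *record* the loss of the demand twice: at $v$ in scale $\sigma/2$, and at $v'$ in scale $\sigma$. The *load* of a vertex set, for an interval $I$ and a scale $\sigma$, is the total loss recorded on that set in scale $\sigma$ so far during $I$.

**Updating the stack.** When a request arrives, we first remove all centers whose owners have ended. We then find the interval $I$ of lowest type which contains both this request and the previous one. If it exists, we *update* it. The update applies the following two rules, at every scale $\sigma$, using the loads for $I$ and $\sigma$. The first rule is applied exhaustively before the second, and all new centers have scale $\sigma$ and owner $I$.

1. While some vertex $x$ has load at least $T\sigma C(I)$ on $B_\sigma(x,R)$, and no hub of scale $\sigma$ lies in $B_\sigma(x,2R)$, push a hub at $x$.
2. While some vertex $x$ has load at least $\sigma C(I)$ on $B_\sigma(x,1)$, and no center of scale $\sigma$ shelters $x$, push an anchor at $x$. Give it the smallest rank $j$ such that $B_\sigma(x,3R_j)$ contains fewer than $b$ anchors of scale $\sigma$ and rank $j$.

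After the update we serve the demands of the request.

An interval is updated exactly when a request follows the end of one of its children. At that moment no interval of lower type owns a center. Thus centers do leave in stack order: as long as a center is present, the part of the stack beneath it is exactly what it was when the center was pushed.

**Connecting a new hub.** A new hub $x$ of scale $\sigma$ belongs to the layers $\tau=\sigma$ and $\tau=2\sigma$. For each of these we lease the following shortest paths of $G$, for the owner $I$ of $x$.

- (a) We go through the other hubs in layer $\tau$ which are owned by $I$ and lie within $d$-distance $16R\tau$ of $x$. We lease a path from $x$ to each one which is not yet joined to $x$ by paths of kind (a) for this layer and this interval.
- (b) For each current interval of higher type which owns a hub in layer $\tau$ within $d$-distance $8R\tau$ of $x$, we lease a path from $x$ to one such hub.

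This completes the description. We now show that it is well defined and feasible.

**Lemma 4.2.** *The second rule always finds a rank $j<q$.*

*Proof.* All centers in this proof have scale $\sigma$, and distances are $d_\sigma$-distances in units of $\sigma$. Two anchors of rank $j$ on the stack are more than $R_j-1$ apart, since the earlier one does not shelter the later one.

We claim that an anchor of rank $j$ has at least $b^j$ anchors of rank 0 on the stack within distance $3R_j/7$. For $j=0$, the anchor itself will do. An anchor of rank $j+1$ has at least $b$ anchors of rank $j$ within distance $3R_j$. The balls of radius $3R_j/7$ around these are disjoint, because $6R_j/7\le R_j-1$. Each contains $b^j$ anchors of rank 0, and all lie within distance $3R_j+3R_j/7=3R_{j+1}/7$. This proves the claim.

Suppose no rank below $q$ is available for $x$. The same argument gives $b^q\ge KT$ anchors of rank 0 within distance $3R/7$ of $x$. Some current interval $I'$ owns at least $T$ of them. Their unit balls are disjoint and lie in $B_\sigma(x,R)$. At the latest update of $I'$, possibly the present one, each of these balls had load at least $\sigma C(I')$ for $I'$. So $B_\sigma(x,R)$ had load at least $T\sigma C(I')$.

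The first rule was applied exhaustively in that update, and therefore left a hub within distance $2R$ of $x$. This hub is still on the stack and shelters $x$, contradicting the choice of $x$. □

**Lemma 4.3.** *At any time, for every vertex $x$ and scale $\sigma$, at most $bq$ anchors of scale $\sigma$ reach a vertex of $B_\sigma(x,1)$.*

*Proof.* The anchors of rank $j$ in question lie in $B_\sigma(x,R_j+1)$. When the latest of them was pushed, the others were present and within distance $(2R_j+2)\sigma\le3R_j\sigma$ of it. By its choice of rank, there were fewer than $b$ others. Now sum over the $q$ ranks. □

**Lemma 4.4.** *Every demand is served, and every link of scale $\sigma$ which is used has length at most $4R\sigma$.*

*Proof.* We first show that any two hubs $x,x'$ in layer $\tau$ with $d(x,x')\le8R\tau$ are connected by available edges. If they have the same owner, this follows from (a). Otherwise let $x$ have the owner of lower type, so that it was pushed after $x'$. By (b), it is connected to a hub $x''$ in layer $\tau$ which has the same owner as $x'$ and satisfies $d(x,x'')\le8R\tau$. Then $d(x',x'')\le16R\tau$, so $x'$ and $x''$ are connected by (a). All these leases last as long as both $x$ and $x'$ remain on the stack.

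Now consider a demand $(v,v')$ of scale $\sigma$. Each home is within $d_\sigma$-distance $3R\sigma$ of its vertex, and within $R\sigma/8$ if it is not a hub. Also $d_\sigma(v,v')\le\sigma/2$.

If both homes are hubs, they are in layer $\sigma$ and within distance $8R\sigma$, so they are already connected. Otherwise the homes are within $d_\sigma$-distance $4R\sigma$ of each other. If neither is a hub, the link joins them. If exactly one is a hub, it is itself a candidate for the far end of the link, so that end exists. The chosen hub and the home hub are in layer $\sigma$ and within distance $8R\sigma$, so they are connected. □

Let $Y$ be the total loss of all demands.

**Lemma 4.5.** *The algorithm spends at most $3Y$.*

*Proof.* The links cost at most $2Y$ by Theorem 3.1.

For a fixed layer $\tau$ and interval, the paths of kind (a) form a forest on the hubs, so there are no more paths than hubs. Each hub also leases at most $K-1$ paths of kind (b) in this layer. We can therefore charge each hub a length of at most $16R\tau+(K-1)8R\tau\le16KR\tau$ in layer $\tau$. Over its two layers, a hub of scale $\sigma$ owned by $I$ is charged a cost of at most $48KR\,\sigma C(I)$.

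The hubs of scale $\sigma$ owned by $I$ have disjoint balls $B_\sigma(x,R)$, each with load at least $T\sigma C(I)$. The hubs owned by $I$ therefore cost at most $48KR/T$ times the total load of $I$ over all scales. Each loss is recorded twice and occurs in $K$ intervals. So all hubs together cost at most $96K^2RY/T=Y$. □

It remains to verify the condition of Theorem 4.1. Put
$$\lambda=5R\ln(K+1),\qquad \Lambda=4(bq+1)^2\lambda.$$
By Theorem 3.1, the calls to any one link of scale $\sigma$ during an interval $I$ have total loss at most
$$C(I)\bigl(\sigma+4R\sigma\ln(K+1)\bigr)\le\lambda\sigma C(I).\tag{2}$$

**Lemma 4.6.** *For every vertex $x$, scale $\sigma$ and interval $I$, the demands of scale $\sigma$ which occur in $I$ and are near $x$ have total loss at most $\Lambda\sigma C(I)$.*

*Proof.* We use induction on the type $k$ of $I$, and consider only the demands named in the statement. If their total loss is less than $\sigma C_k$, we are done. Otherwise let $I'$ be the child of $I$ during which the total first reaches $\sigma C_k$. The loss before $I'$ is less than $\sigma C_k$.

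If $k>1$, the loss during $I'$ is at most $\Lambda\sigma C_{k-1}\le\frac12\Lambda\sigma C_k$ by induction. If $k=1$, then $I'$ is a single request and has at most two demands of scale $\sigma$. By (2), their loss is at most $2\lambda\sigma C_1\le\frac12\Lambda\sigma C_1$.

Suppose $I$ has a request after $I'$. Then $I$ is updated before the first such request. By (1), both $B_{\sigma/2}(x,1)$ and $B_\sigma(x,1)$ have load at least $\sigma C_k$ in their respective scales. So after this update, $x$ is sheltered at both scales. Let $S$ be the stack at that moment. It remains at the bottom of the stack until $I$ ends.

Consider any later demand $(v,v')$ in $I$ which has scale $\sigma$ and is near $x$. By (1), some center in $S$ of scale $\sigma/2$ reaches $v$, and some center in $S$ of scale $\sigma$ reaches $v'$. Since a home is the earliest center which reaches its vertex, both homes lie in $S$. By Lemma 4.3, each home is either a hub or one of at most $bq$ fixed anchors of its scale.

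Pairs of anchors account for at most $(bq)^2$ links. If exactly one home is a hub, that hub is a candidate in $S$ for the far end of the link. The earliest candidate is then also in $S$, and it is determined by the anchor. This case accounts for at most $2bq$ links. By (2), the loss after $I'$ is at most $(bq+1)^2\lambda\sigma C_k=\frac14\Lambda\sigma C_k$.

The three parts sum to at most $\bigl(1+\frac34\Lambda\bigr)\sigma C_k\le\Lambda\sigma C_k$. □

**Theorem 4.7.** *On every undirected graph, the deterministic algorithm described above is $(K+\log N)\,2^{O(\sqrt{\log K})}$-competitive for Steiner forest leasing. It runs in polynomial time.*

*Proof.* The algorithm is well defined and feasible by Lemmas 4.2 and 4.4. By Lemma 4.6 and Theorem 4.1 with $P=K$, we have
$$Y=O\bigl(\Lambda(K+\log N)\bigr)\cdot OPT.$$
The cost is at most $3Y$ by Lemma 4.5, and $\Lambda=2^{O(\sqrt{\log K})}$.

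Only scales between $\sigma_0$ and $O(K\sum_e\mathrm{len}(e))$ are used, and their number is polynomial in the input size. In an update, each rule is applied at most once per vertex and scale. A call to a link makes at most one purchase per edge, and its rates are constant between purchases. □

### 4.3 Deterministic Lower Bound

The matching lower bound combines two known results.

**Theorem 4.8.** *Every deterministic algorithm has competitive ratio $\Omega(K+\log N)$ over instances with at most $K$ permit types and at most $N$ terminals, even on planar graphs.*

*Proof.* On a single edge the problem is the parking permit problem, whose deterministic ratio is $\Omega(K)$ [12]. With one permit type and all requests on the same day, it contains the online Steiner tree problem, whose ratio is $\Omega(\log N)$ on planar graphs [10]. The larger of these bounds is at least half their sum. □

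Together, Theorems 4.7 and 4.8 show that the best deterministic ratio is $(K+\log N)^{1+o(1)}$ as $K+\log N$ grows.

## 5 Results Depending upon the Graph

When the graph has good clusterings, we can fix the homes in advance and dispense with the stack. Say that $G$ has *$(\Delta,\rho)$-covers*, where $\rho\ge1$, if the following holds for every subgraph $H$ and every $\sigma>0$. There is a family of clusters such that, with distances measured in $H$:

- each ball of radius $\sigma$ lies in some cluster;
- each cluster has diameter at most $\rho\sigma$;
- each vertex lies in at most $\Delta$ clusters.

Weighted graphs excluding a fixed minor have such covers with $\Delta,\rho=O(1)$ [1]. All weighted graphs on $n$ vertices have them with $\Delta,\rho=O(\log n)$ [5].

**Theorem 5.1.** *If $G$ has $(\Delta,\rho)$-covers, there is a deterministic algorithm with competitive ratio $O\bigl(\Delta^2\rho\,(K+\log K\log N)\bigr)$.*

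*Proof.* Set $P=\lceil K/\log K\rceil$. For each scale $\sigma$, take a cover of $G_\sigma$ with radius $\sigma$ and fix one vertex in each cluster. Let $h_\sigma(v)$ be the fixed vertex of a cluster containing $B_\sigma(v,1)$. If $v\in B_\sigma(x,1)$, this cluster contains $x$. So the vertices of $B_\sigma(x,1)$ have at most $\Delta$ different homes at scale $\sigma$.

Serve each demand of scale $\sigma$ by the link between its two homes. This link has length at most $\rho\sigma/2+\sigma/2+\rho\sigma\le2\rho\sigma$, so we use the algorithm of Section 3 with $W=2\rho\sigma$ and $a=\sigma/P$. By Theorem 3.1, its loss during an interval $I$ is at most
$$\sigma C(I)\bigl(K/P+2\rho\ln(K+1)\bigr)=O(\rho\log K)\,\sigma C(I).$$

By (1), the demands of scale $\sigma$ near a given vertex use at most $\Delta^2$ links. Theorem 4.1 therefore applies with $\Lambda=O(\Delta^2\rho\log K)$. The algorithm spends at most twice its loss, and
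$$\log K\cdot\bigl(P+\log(KN)\bigr)=O(K+\log K\log N).$$
□

**Theorem 5.2.** *On graphs excluding a fixed minor, there is a deterministic algorithm for Steiner forest leasing with competitive ratio $O(K+\log K\log N)$. This is optimal up to a constant factor when $K\ge\log N\log\log N$.*

*Proof.* The upper bound follows from Theorem 5.1 and the covers of [1]. In the stated range $\log K\log N=O(K)$, and the lower bound of $\Omega(K)$ already holds on a single edge. □

## References

[1] I. Abraham, C. Gavoille, D. Malkhi, and U. Wieder. Strong-diameter decompositions of minor free graphs. *Theory of Computing Systems*, 2010.

[2] S. Abshoff, P. Kling, C. Markarian, F. Meyer auf der Heide, and P. Pietrzyk. Towards the price of leasing online. *Journal of Combinatorial Optimization*, 2016.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *ACM Symposium on Theory of Computing*, 2003.

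[4] B. Anthony and A. Gupta. Infrastructure leasing problems. *Integer Programming and Combinatorial Optimization*, 2007.

[5] B. Awerbuch and D. Peleg. Sparse partitions. *IEEE Symposium on Foundations of Computer Science*, 1990.

[6] P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. *ACM Symposium on Theory of Computing*, 1997.

[7] M. Bienkowski, A. Kraska, and P. Schmidt. A deterministic algorithm for online Steiner tree leasing. *Algorithms and Data Structures Symposium*, 2017.

[8] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *ACM Symposium on Theory of Computing*, 2003.

[10] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 1991.

[11] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *ACM Symposium on Theory of Computing*, 2005.

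[12] A. Meyerson. The parking permit problem. *IEEE Symposium on Foundations of Computer Science*, 2005.

[13] C. Nagarajan and D. Williamson. Offline and online facility leasing. *Discrete Optimization*, 2013.

[14] S. Umboh. Online network design algorithms via hierarchical decompositions. *ACM-SIAM Symposium on Discrete Algorithms*, 2015.
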